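\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{{\bf x}}
\newcommand{\co}{{\rm co}}
\newcommand{\Th}{{\pmb\Theta}}

\title{Optimal Approximation Rates on Graph Barron Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A shallow graph convolutional neural network (GCNN) with $M$ neurons uses the same $M$ filters at all $N$ vertices of a graph. Chung and Sun proved that such networks approximate functions in the graph Barron space with error $M^{-1/2}$ in the integrated square norm, and with error about $(N/M)^{1/2}$ uniformly on the unit ball. We find the optimal errors jointly in $M$ and $N$. If the filters form a space of dimension $d\ge4$, they are of the orders
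$$\min(M,N)^{\kappa}M^{-\frac12-\frac3{2d}}\quad\text{and}\quad \min(M,N)^{\frac12+\kappa}M^{-\frac12-\frac3{2d}},\qquad \kappa=\tfrac3{2d}-\tfrac1{d-1}.$$
The upper bounds hold on every graph. The lower bounds hold on the path graph for networks with bounded path norm. We also treat $d=2,3$, with a logarithmic gap in the uniform norm. Finally, when signals are measured in the maximum norm and $d\ge3$, we show that the rate $M^{-1/2}$ can be beaten uniformly in $N$ if the path norm may exceed the Barron norm by a factor larger than $3$, and cannot if the factor is smaller than $3$.
\end{abstract}

\maketitle

\section{Introduction}

Graph convolutional neural networks (GCNNs) process data that live on the vertices of a graph. Their filters usually depend on a few parameters, however large the graph is. In ChebNet \cite{Defferrard}, for instance, a filter is a polynomial of low degree in the graph Laplacian.

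Let $\mathcal G$ be a graph of order $N$, $\W$ a linear space of filters, $\Omega\subset\R^N$ a compact set of graph signals, and $\sigma(t)=\max(0,t)$. A shallow GCNN with $M$ neurons has the output
\begin{equation}\label{fM}
f_M(\x,\Th)=\frac1M\sum_{m=1}^M{\bf a}_m^T\sigma({\bf b}_m*\x+{\bf c}_m),\quad \x\in\Omega,
\end{equation}
where $({\bf a}_m,{\bf b}_m,{\bf c}_m)\in\R^N\times\W\times\R^N$. Building on \cite{Bach,Barron,EMaWu}, Chung and Sun \cite{CS} introduced the graph Barron space $\B$ and proved two approximation theorems for it by random sampling. A function with $\|f\|_\B\le1$ can be approximated with error $O(M^{-1/2})$ in $L^2(\mu)$, for any probability measure $\mu$ \cite[Theorem 4.1]{CS}. On the unit ball it can be approximated uniformly to accuracy $\epsilon$ with $M=O(N\epsilon^{-2}\ln(1/\epsilon))$ neurons \cite[Theorem 4.3]{CS}.

For ordinary shallow ReLU networks in $d$ variables, random sampling is not optimal. The best exponent is $\frac12+\frac3{2d}$. This is due to Siegel and Xu \cite{SiegelXu} in $L^2$, and to Matou\v sek \cite{Mat96}, Bach \cite{Bach} and Siegel \cite{Siegel} in the uniform norm. See \cite{YangShi} for weighted classes, \cite{LiuMaoXu} for networks with fixed inner parameters, and \cite{Shenouda} for the sampling rate with vector-valued outputs.

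If $\dim\W=d$, then a GCNN is a sum of $N$ ordinary networks in $d$ variables, one at each vertex. Applying Siegel's theorem with $M/N$ neurons per vertex gives the error $(N/M)^{1/2+3/(2d)}$, which says nothing when $M\le N$. This argument lets each neuron serve only one vertex. In fact every vertex may use all $M$ filters, with biases and output weights of its own. In this paper, we determine how much this sharing gains. For $d\ge2$, put
$$\alpha=\frac12+\frac3{2d},\qquad \kappa=\max\Big\{0,\ \frac3{2d}-\frac1{d-1}\Big\},$$
and
\begin{equation}\label{rates}
R_2=\min(M,N)^{\kappa}M^{-\alpha},\qquad
R_\infty=\min\big\{N^{1/2+\kappa}M^{-\alpha},\ M^{-1/(d-1)}\big\}.
\end{equation}
Our contributions are listed below. The constants in them depend on $d$, but not on $M$, $N$ or the graph.

\begin{itemize}
\item[(i)] The integrated square error is $O(R_2)$, see Theorem \ref{L2.thm}. For $d\ge3$ this is $O(M^{-1/2-1/(d-1)})$ on graphs of any order.

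\item[(ii)] The uniform error is $O(R_\infty)$, up to a factor $\ln(2N)$ if $d\le3$, see Theorem \ref{sup.thm}. The number of neurons needed for a given uniform accuracy is bounded independently of $N$.

\item[(iii)] Both rates are optimal, for all $M\ge1$ and $N\ge4d$, among networks with bounded path norm, see Theorem \ref{lower.thm} and Corollary \ref{exact.cor}.

\item[(iv)] The networks in \cite{CS} have path norm at most $\|f\|_\B$. For the maximum norm on signals, ours have path norm at most $(3+\eta)\|f\|_\B$, for any fixed $\eta>0$. The number $3$ cannot be lowered in (i), see Theorem \ref{three.thm}. By contrast, ordinary networks reach their optimal rate with no increase of the coefficient sum \cite{Siegel,YangShi}.
\end{itemize}

The paper has four further sections. Section \ref{pre.sec} fixes the setting. Section \ref{upper.sec} states the approximation theorems, and Section \ref{lower.sec} states their optimality. The proofs are in Section \ref{proofs.sec}, and Section \ref{conclusion.sec} discusses what remains open.

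\section{Preliminaries}\label{pre.sec}

We use the setting of \cite{CS}, and refer to that paper by the numbering of its arXiv version.

\subsection{Graph convolution neural networks}
Let the orthogonal matrix ${\bf U}$ diagonalize a family of real symmetric commuting graph shifts with simple joint spectrum. The graph convolution is
$${\bf b}*\x={\bf U}\big(({\bf U}^T{\bf b})\odot({\bf U}^T\x)\big),$$
where $\odot$ is the entrywise product. Filters are taken from a linear space $\W\subset\R^N$. If ${\bf b}*\x=h({\bf S})\x$, where ${\bf S}$ is one shift and $h$ runs over the polynomials of degree at most $L$, we write $\W=\W_L$. Then $\dim\W_L\le L+1$.

Fix a norm $\|\cdot\|$ on $\R^N$ with $\|\sigma(\x)\|\le\|\x\|$. Let $\|\cdot\|_*$ be its dual, and let $\Lambda\ge1$ be the Lipschitz constant of $\sigma$ on $(\R^N,\|\cdot\|)$. For every $\ell^p$-norm, $\Lambda=1$. Fix also a norm $\|\cdot\|_\co$ on $\W$ with
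\begin{equation}\label{conorm}
\|{\bf b}*\x\|\le\|{\bf b}\|_\co,\quad \x\in\Omega.
\end{equation}
For $\pmb\theta=({\bf a},{\bf b},{\bf c})$, the \emph{neuron} $\phi(\x,\pmb\theta)={\bf a}^T\sigma({\bf b}*\x+{\bf c})$ has the \emph{cost} $\|\pmb\theta\|=\|{\bf a}\|_*(\|{\bf b}\|_\co+\|{\bf c}\|)$. The path norms of the network \eqref{fM} are
$$\|\Th\|_{{\rm P},1}=\frac1M\sum_{m=1}^M\|\pmb\theta_m\|\ \le\ \|\Th\|_{{\rm P},\infty}=\max_{1\le m\le M}\|\pmb\theta_m\|.$$

\subsection{Barron space on graphs}
The space $\B$ consists of the functions $f=\int\phi(\cdot,\pmb\theta)\rho(d\pmb\theta)$ on $\Omega$, where $\rho$ is a probability measure with $\int\|\pmb\theta\|\rho(d\pmb\theta)<\infty$. The infimum of the last integral is $\|f\|_\B$. In particular, $|f|\le\|f\|_\B$ on $\Omega$.

By \cite[Lemma 7.2]{CS}, a function with $\|f\|_\B=1$ has a representing probability measure on the compact set
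\begin{equation}\label{sphere}
\|{\bf a}\|_*=1,\qquad \|{\bf b}\|_\co+\|{\bf c}\|=1.
\end{equation}
By uniform continuity, it is a uniform limit of finite convex combinations of neurons satisfying \eqref{sphere}.

\section{Approximation theorems on graph Barron spaces}\label{upper.sec}

In this section the graph, the domain and the convolution norm are arbitrary.

\begin{assumption}\label{ass}
The integer $d$ satisfies $d\ge\dim\W$, and one of the following holds:
\begin{itemize}
\item[(A)] $d\ge2$ and $\|\cdot\|$ is the maximum norm $\|\cdot\|_\infty$;
\item[(B)] $d\ge4$, with no further condition on $\|\cdot\|$.
\end{itemize}
\end{assumption}

Case (B) always applies with $d=\max(4,\dim\W)$. Case (A) uses the norm of the Rademacher complexity estimate \cite[Theorem 5.1]{CS}. We first consider the integrated square norm, see Section \ref{L2.pf} for the proof.

\begin{theorem}\label{L2.thm}
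Let Assumption \ref{ass} hold. Let $f\in\B$, $M\ge1$, $0<\eta\le1$, and let $\mu$ be a probability measure on $\Omega$. Then there is a shallow GCNN with $M$ neurons such that
$$\|f-f_M(\cdot,\Th)\|_{L^2(\mu)}\le C\Lambda R_2\|f\|_\B,$$
where $C$ depends only on $d$ and $\eta$. In case {\rm(A)} it also satisfies $\|\Th\|_{{\rm P},\infty}\le(3+\eta)\|f\|_\B$.
\end{theorem}

Next we consider the uniform norm $\|\cdot\|_{C(\Omega)}$, see Section \ref{sup.pf} for the proof.

\begin{theorem}\label{sup.thm}
Let Assumption \ref{ass} hold, and let $f\in\B$, $M\ge1$ and $0<\eta\le1$. The following statements hold with $C$ depending only on $d$ and $\eta$.
\begin{itemize}
\item[(i)] There is a shallow GCNN with $M$ neurons such that
$$\|f-f_M(\cdot,\Th)\|_{C(\Omega)}\le C\Lambda M^{-1/(d-1)}\|f\|_\B.$$
In case {\rm(A)} it also satisfies $\|\Th\|_{{\rm P},\infty}\le(1+\eta)\|f\|_\B$.
\item[(ii)] There is a shallow GCNN with $M$ neurons such that
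$$\|f-f_M(\cdot,\Th)\|_{C(\Omega)}\le C\Lambda R_\infty\|f\|_\B\times\begin{cases}1&\text{if }d\ge4,\\ \ln(2N)&\text{if }d=2,3.\end{cases}$$
In case {\rm(A)} it also satisfies $\|\Th\|_{{\rm P},\infty}\le(3+\eta)\|f\|_\B$.
\end{itemize}
\end{theorem}

For $d\ge4$ and any $\ell^p$-norm, the uniform accuracy $\epsilon\|f\|_\B$ is therefore reached with
$$M=O\Big(\min\Big\{\epsilon^{-(d-1)},\ N^{1-\frac{2d}{(d-1)(d+3)}}\,\epsilon^{-\frac{2d}{d+3}}\Big\}\Big).$$
The second term has smaller exponents of both $N$ and $1/\epsilon$ than the bound $N\epsilon^{-2}\ln(1/\epsilon)$ of \cite{CS}. As an example, the simulations in \cite{CS} use filters of degree five, so that $d=6$. In this case
$$R_2=\min(M,N)^{1/20}M^{-3/4}\le M^{-7/10},\qquad R_\infty=\min(M,N)^{11/20}M^{-3/4},$$
whereas the vertex-by-vertex use of \cite{Siegel} gives $N^{3/4}M^{-3/4}$.

\section{Optimality of the approximation theorems}\label{lower.sec}

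In this section, let $d\ge2$ and let $\mathcal G$ be the path with $N\ge4d$ vertices. The shift ${\bf S}$ is its adjacency matrix, which has distinct eigenvalues. We take $\W=\W_{d-1}$, $\Omega=[-1,1]^N$ and $\|\cdot\|=\|\cdot\|_\infty$, and we let $\|{\bf b}\|_\co$ be the operator norm of $\x\mapsto{\bf b}*\x$. The following lower bounds are proved in Section \ref{lower.pf}.

\begin{theorem}\label{lower.thm}
For every $M\ge1$ there are a function $f$ with $\|f\|_\B\le1$ and a probability measure $\mu$ on $\Omega$ with the following property. For every $\epsilon>0$ and every shallow GCNN with $M$ neurons and $\|\Th\|_{{\rm P},1}\le Q$,
$$\|f-f_M(\cdot,\Th)\|_{L^2(\mu)}\ge \frac{cR_2}{(1+Q)^{\epsilon}}\quad\text{and}\quad\|f-f_M(\cdot,\Th)\|_{C(\Omega)}\ge \frac{cR_\infty}{(1+Q)^{\epsilon}},$$
where $c>0$ depends only on $d$ and $\epsilon$.
\end{theorem}

Thus even path norms that grow polynomially in $M$ do not improve the exponents. Define the worst-case errors
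\begin{align*}
E_2(Q)&=\sup_\mu\sup_{\|f\|_\B\le1}\ \inf_{\|\Th\|_{{\rm P},\infty}\le Q}\|f-f_M(\cdot,\Th)\|_{L^2(\mu)},\\
E_\infty(Q)&=\sup_{\|f\|_\B\le1}\ \inf_{\|\Th\|_{{\rm P},\infty}\le Q}\|f-f_M(\cdot,\Th)\|_{C(\Omega)}.
\end{align*}
In the next two statements, $\asymp$ means equality up to factors that depend only on $d$ and $Q$. Theorems \ref{L2.thm}, \ref{sup.thm} and \ref{lower.thm} give the exact orders.

\begin{corollary}\label{exact.cor}
Let $Q>3$, $M\ge1$ and $N\ge4d$. Then $E_2(Q)\asymp R_2$. Moreover, $E_\infty(Q)\asymp R_\infty$ if $d\ge4$, if $d=3$ and $N\ge M$, or if $d=2$ and $N\ge\sqrt M$.
\end{corollary}

Below $Q=3$ the order is different, see Section \ref{three.pf} for the proof.

\begin{theorem}\label{three.thm}
Let $1<Q<3$. There is a constant $C_1=C_1(d,Q)$ such that
$$E_2(Q)\asymp\min\big\{M^{-1/2},M^{-1/(d-1)}\big\}\quad\text{whenever } N\ge C_1M.$$
\end{theorem}

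For $d\ge3$ and large graphs, the error therefore jumps from $M^{-1/2}$ to $M^{-1/2-1/(d-1)}$ as $Q$ passes $3$. In particular, the rate in \cite[Theorem 4.1]{CS} cannot be improved uniformly in $N$ under the constraint $\|\Th\|_{{\rm P},\infty}\le\|f\|_\B$ imposed there.

\section{Proofs}\label{proofs.sec}

Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ now depend only on $d$. We write $|\cdot|$ for the maximum norm on $\R^{d-1}$, $\R^d$ and $\R^{d+1}$. In the lemmas, $\nu$ is a probability vector with positive entries on a finite set $J$, and $\|G\|_{p,\nu}=(\sum_j\nu_j|G_j|^p)^{1/p}$ for a family $G=(G_j)_{j\in J}$ of numbers or vectors.

\subsection{Proof of Theorem \ref{L2.thm}}\label{L2.pf}

As in \cite{Makovoz,SiegelXu}, we first build a coarse approximation and then sparsify the residual. The new difficulty is that the coarse approximations at all vertices must use one common list of filters. It is resolved in Lemmas \ref{A.lem} and \ref{B.lem}.

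We begin with the sparsification. The next lemma is a deterministic variant of the rounding theorem of Bansal \cite{Bansal}, whose potential function we use. The treatment of tight constraints comes from Lovett and Meka \cite{LovettMeka}, and a similar trace argument appears in \cite{LRR}.

\begin{lemma}\label{round.lem}
Let $K\ge1$, and let $E\subset\R^J$ be a subspace containing the constant vectors.
\begin{itemize}
\item[(i)] Given elements $g_j$, $j\in J$, of a Hilbert space, there is a probability vector $\hat\nu$ with $\hat\nu-\nu\perp E$ and at most $K+2\dim E$ nonzero entries such that
$$\Big\|\sum_j(\hat\nu_j-\nu_j)g_j\Big\|^2\le\frac2K\sum_j\nu_j\|g_j\|^2.$$
\item[(ii)] Given finitely many $g^i\in\R^J$ and $\lambda_i>0$, there is a probability vector $\hat\nu$ with $\hat\nu-\nu\perp E$ and at most $K+2\dim E+4\sum_ie^{-\lambda_i}$ nonzero entries such that
$$|\langle g^i,\hat\nu-\nu\rangle|\le4\|g^i\|_{2,\nu}\sqrt{\lambda_i/K}+8\|g^i\|_\infty\lambda_i/K\quad\text{for all }i.$$
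\end{itemize}
\end{lemma}

\begin{proof}
After splitting each index into equal copies, we may assume that $y^0=K\nu\in[0,1]^J$. Put $q_j(y)=y_j(1-y_j)$. Let $Y$ be the set of $y\in[0,1]^J$ that satisfy $y-y^0\perp E$ and finitely many additional linear inequalities, all valid at $y^0$. Let $\Psi$ be a smooth function whose Hessian at each point of $Y$ has the form
\begin{equation}\label{hess}
A-D,\quad\text{with $A$ positive semidefinite, $D$ diagonal and }2A_{jj}\le D_{jj}.
\end{equation}
For $\tau>0$, let $y$ minimize $\Psi+\tau\sum_jq_j$ on $Y$, and let $T$ be the number of additional inequalities that are tight at $y$. We claim that
\begin{equation}\label{principle}
\Psi(y)\le\Psi(y^0)+\tau K\quad\text{and}\quad\#\{j:y_j\ne0\}\le K+2\dim E+2T.
\end{equation}
The first inequality holds because $\sum_jq_j(y^0)\le K$. For the second, let $F=\{j:0<y_j<1\}$. Let $V$ be the space of vectors that are supported on $F$ and orthogonal to $E$ and to the normals of the tight additional inequalities. Then $\dim V\ge\#F-\dim E-T$. Put $D'=D+2\tau I$. Small moves from $y$ along $V$ stay in $Y$, so $v^TAv\ge v^TD'v$ for $v\in V$. Hence the $F\times F$ block of $D'^{-1/2}AD'^{-1/2}$ has at least $\dim V$ eigenvalues that are $\ge1$. This block is positive semidefinite with trace at most $\#F/2$. Thus $\dim V\le\#F/2$, and $\#F\le2(\dim E+T)$. At most $K$ entries of $y$ equal one, because $\sum_jy_j=K$. This proves \eqref{principle}.

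For (i), use no additional inequalities and take
$$\Psi(y)=\Big\|\sum_j(y_j-y_j^0)g_j\Big\|^2+2\sum_j\|g_j\|^2q_j(y).$$
Then \eqref{hess} holds with $A=2(\langle g_j,g_{j'}\rangle)_{j,j'}$ and $D_{jj}=4\|g_j\|^2$. Also $\Psi(y^0)\le2K\sum_j\nu_j\|g_j\|^2$.

For (ii), discard the zero vectors, and put $s_i=4\|g^i\|_\infty+2\|g^i\|_{2,\nu}\sqrt{K/\lambda_i}$ and $h^i=g^i/s_i$. Impose the inequalities $\pm\langle h^i,y-y^0\rangle\le2\lambda_i$, and take
$$\Psi(y)=\sum_{i,\pm}\exp\Big(\pm\langle h^i,y-y^0\rangle+4\sum_j(h^i_j)^2q_j(y)-2\lambda_i\Big).$$
The Hessian of each term is a positive multiple of $ww^T-8\,{\rm diag}((h^i_j)^2)$, where $w_j=\pm h^i_j+4(h^i_j)^2(1-2y_j)$. Since $|h_j^i|\le1/4$, we have $|w_j|\le2|h^i_j|$, and \eqref{hess} holds. The choice of $s_i$ gives $\Psi(y^0)\le2\sum_ie^{-\lambda_i}$. Each tight inequality contributes at least one to $\Psi(y)$, so $T\le\Psi(y)$.

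In both cases, by \eqref{principle}, any limit point $\hat\nu$ of $y/K$ as $\tau\to0$ has the required properties.
\end{proof}

For $z\in\R^d$ and $\theta=(b,c)\in\R^d\times\R$, write $\tilde z=(z,1)$ and call $\sigma_\theta(z)=\sigma(\theta\cdot\tilde z)$ a \emph{unit}. We say that a map from $Z\subset\R^d$ to $\R^{d+1}$ has \emph{size} $t$ if it is a uniform limit of finite sums $\sum_iv_i\mathbf 1[\ell_i(z)>0]$, with $\ell_i$ affine and $\sum_i|v_i|\le t$. Such a map is bounded by $t$. Our basic example is
$$\Gamma(\theta,\theta')(z)=(\theta-\theta')\int_0^1\mathbf 1\big[(s\theta+(1-s)\theta')\cdot\tilde z>0\big]\,ds.$$
It has size $|\theta-\theta'|$, since the integrand is monotone in $s$ and so the Riemann sums converge uniformly in $z$. Moreover,
\begin{equation}\label{gamma}
\sigma_\theta(z)-\sigma_{\theta'}(z)=\tilde z\cdot\Gamma(\theta,\theta')(z).
\end{equation}

\begin{lemma}\label{cut.lem}
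Let $G_j$, $j\in J$, have size $t>0$ on $Z$, and let $n\ge1$. Then $Z$ is a union of $O(n)$ sets $\Delta$ whose oscillations $o^\Delta_j=\sup_{z,z'\in\Delta}|G_j(z)-G_j(z')|$ satisfy
$$\|o^\Delta\|_\infty\le2t,\qquad\|o^\Delta\|_{1,\nu}\le2tn^{-1/d},\qquad\|o^\Delta\|_{2,\nu}\le2tn^{-1/(2d)}.$$
\end{lemma}

\begin{proof}
We use the weighted cutting lemma \cite{CF,Mat91}. It states that for any finite set of hyperplanes in $\R^d$ with nonnegative weights and any $s\ge1$, the space $\R^d$ is covered by $O(s^d)$ closed, possibly unbounded, $d$-dimensional simplices such that the hyperplanes meeting the interior of any one simplex carry at most $1/s$ of the total weight.

Approximate each $G_j$ within $tn^{-1/d}/2$ by a sum $\sum_iv_{ji}\mathbf 1[\ell_{ji}>0]$ as in the definition of size. For nonconstant $\ell_{ji}$, give the hyperplane $\{\ell_{ji}=0\}$ the weight $\nu_j|v_{ji}|$. The total weight is at most $t$. Apply the cutting lemma with $s=n^{1/d}$, split each simplex into its relatively open faces of all dimensions, and intersect these with $Z$. If $\mathbf 1[\ell_{ji}>0]$ is not constant on such a face, then $\ell_{ji}$ takes both signs there, so its zero set meets the interior of the simplex. This gives the second bound. The first is clear, and the third follows from the other two.
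\end{proof}

The next lemma provides the common filters in case (A). The use of duality to find a partition with few crossings goes back to Chazelle and Welzl \cite{CW}. Step 3 is a discrete form of the fact that Carleson families of dyadic cubes are sparse \cite{LN}.

\begin{lemma}\label{A.lem}
Let $d\ge2$, $M\ge1$ and $Z=[-1,1]^d$. There is a list of $O(M)$ vectors $\beta_m\in\R^d$ with $|\beta_m|\ge1$, repetitions allowed, that has the following property. For any $\nu$ and any $\theta_j=(b_j,c_j)$ with $|b_j|=1$ and $|c_j|\le d$, there are biases $\gamma_m\in[-d,d]$, numbers $0<r_j\le M^{-1/d}$, functions $\Pi_j$, and maps $G_j$ of size $O(r_j)$ such that
\begin{itemize}
\item[(a)] $\Pi_j$ is a convex combination of units $\sigma_{(\beta_m,\gamma_m)}$ with $|(\beta_m,\gamma_m)-\theta_j|\lesssim r_j$;
\item[(b)] $\sigma_{\theta_j}(z)-\Pi_j(z)=\tilde z\cdot G_j(z)$ for $z\in Z$;
\item[(c)] $\sum_{j:\,G_j(z)\ne0}\nu_jr_j^{d-1}\le2/M$ for $z\in Z$.
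\end{itemize}
\end{lemma}

\begin{proof}
We treat the $2d$ faces of $\{|b|=1\}$ separately, each with its conditional probability, and join the lists. By symmetry we may assume that all $\theta_j$ have the form
$$\theta=\big((1,\,2u-\mathbf 1),\ d(2v-1)\big),\qquad(u,v)\in[0,1]^{d-1}\times[0,1].$$
We identify $\theta$ with $(u,v)$, also for $u$ outside the unit cube. Then $\theta\cdot\tilde z=2d(v-g_z(u))$, where $g_z$ is affine and $|g_z(u)-g_z(u')|\le|u-u'|$ for $z\in Z$.

Let $h$ be the largest power of two with $h^{d-1}\le1/M$. Consider the dyadic cubes $B\subset[0,1]^d$ of side $r_B\ge h$, with boundaries assigned so that the generations are nested partitions. Let $(u_B,v_B)$ be the center of $B$ and $I_B$ its projection on the $u$-space. We say that $z$ \emph{cuts} $B$ if
$$|g_z(u_B)-v_B|\le2r_B.$$
If $z$ cuts $B$, then it cuts the parent of $B$. If $z$ does not cut $B$, then $\theta\cdot\tilde z$ has a constant nonzero sign on
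$$B^*=\{(u,v):|u-u_B|\le3r_B/2,\ |v-v_B|\le r_B/2\}.$$

A \emph{tree} is a family of cubes of side larger than $h$ that is closed under taking parents. Its \emph{leaves} are the maximal cubes not in it, and they partition $[0,1]^d$. The \emph{load} of a family of cubes is $\sup_u\sum_{B:\,u\in I_B}(h/r_B)^{d-1}$. For a tree $\T$, put
$$W(\T,z)=\sum_{B\text{ a leaf of }\T\text{ cut by }z}r_B^{d-1}\sum_{j:\,\theta_j\in B}\nu_j.$$

\emph{Step 1. A tree that is good on average.} Let $\pi$ be a finitely supported probability measure on $Z$. The family
$$\T_\pi=\big\{B:\ r_B>h,\ \ \pi\{z\text{ cuts }B\}\ge(h/r_B)^{d-1}\big\}$$
is a tree. Each of its leaves has $r_B^{d-1}\pi\{z\text{ cuts }B\}\le h^{d-1}$, so $\int W(\T_\pi,z)\,d\pi\le h^{d-1}$.

We claim that $\T_\pi$ has load at most $72$. Fix $u$, and let $\pi_u$ be the law of $g_z(u)$ under $\pi$. Call a half-open dyadic interval $H\subset\R$ of length $r\in[h,1]$ \emph{heavy} if $\pi_u(H)\ge(h/r)^{d-1}/6$. If $u\in I_B$ and $z$ cuts $B$, then $|g_z(u)-v_B|\le5r_B/2$. So for each $B\in\T_\pi$ with $u\in I_B$, one of the six dyadic intervals of length $r_B$ that meet this range is heavy. Each heavy interval arises from at most six such cubes.

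Every heavy interval contains a minimal one, and the minimal ones are disjoint. The sum of $(h/r)^{d-1}$ over the dyadic intervals containing a given heavy interval $H$ is at most $12\pi_u(H)$. Hence the load is at most $6\cdot12=72$.

\emph{Step 2. A tree that is good for every $z$.} There are finitely many trees, and $W(\T,z)$ depends on $z$ only through the set of cubes that $z$ cuts. By Step 1 and the minimax theorem for finite games, there is a random tree $\T$, always of load at most $72$, with $\E W(\T,z)\le h^{d-1}$ for all $z\in Z$.

Let $\T^*$ consist of the cubes that lie in $\T$ with probability larger than $1/2$, together with all cubes of side larger than $M^{-1/d}$. Since $h\le M^{-1/d}$, this is a tree. Its load is at most $144+2h^{d-1}M\le146$. Let $B$ be a leaf of $\T^*$ that is cut by $z$. With probability at least $1/2$ it is contained in a leaf of $\T$. That leaf is at least as large as $B$ and is also cut by $z$. Therefore
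\begin{equation}\label{crossing}
W(\T^*,z)\le2\,\E W(\T,z)\le2/M,\quad z\in Z.
\end{equation}

\emph{Step 3. Assigning filters to leaves.} Every leaf of $\T^*$ is the root or a child of a cube in $\T^*$, so the leaves have load $O(1)$. In this step, cubes in the $u$-space are half-open. To each leaf $B$ and each $e\in\{-1,1\}^{d-1}$, attach the dyadic cube $I_B+r_Be\subset[-1,2)^{d-1}$.

Let $I$ be a dyadic cube of side $r\in[h,1]$. If $I_B+r_Be\subset I$, then $I_B$ lies in the concentric cube $3I$. In the integral over $3I$ of the sum defining the load, each such leaf contributes $h^{d-1}$. Hence at most $C_0(r/h)^{d-1}$ pairs $(B,e)$ have their attached cube inside $I$, for an integer $C_0=C_0(d)$.

Let the list contain $C_0$ copies of $(1,2u-\mathbf 1)$ for each $u\in h\mathbb Z^{d-1}\cap[-1,2)^{d-1}$. It has $O(M)$ entries and does not depend on $\nu$ or the $\theta_j$. Go through the pairs $(B,e)$ in order of increasing $r_B$, and give each an unused entry whose point $u_{B,e}$ lies in $I=I_B+r_Be$. This is possible because $I$ contains $C_0(r_B/h)^{d-1}$ entries, and every earlier attached cube that meets $I$ lies in $I$. Finally, double the list, and choose the biases so that $(B,e)$ receives the two parameters $(u_{B,e},v_B\pm r_B/2)\in B^*$. Unused entries get the bias zero.

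For $u$ in the closure of $I_B$, each closed orthant at $u$ contains one of the points $u_{B,e}$. So no hyperplane strictly separates $u$ from these points, and $u$ lies in their convex hull. Thus each $\theta_j\in B$ is a convex combination $\sum_i\lambda_i\theta'_i$ of the parameters received by $B$. Put
$$r_j=r_B,\qquad\Pi_j=\sum_i\lambda_i\sigma_{\theta'_i},\qquad G_j=\sum_i\lambda_i\Gamma(\theta_j,\theta'_i).$$
Then $G_j$ has size $O(r_j)$, (a) is clear, and (b) follows from \eqref{gamma}. If $z$ does not cut $B$, then $G_j(z)$ is a multiple of $\sum_i\lambda_i(\theta_j-\theta_i')=0$. So (c) follows from \eqref{crossing}.
\end{proof}

For integers $1\le K\le M$, set
\begin{equation}\label{parameters}
k=K^{1/d},\qquad r=(k/M)^{1/(d-1)},\qquad\varepsilon=M^{-3/(2d)}(M/K)^\kappa.
\end{equation}
Then $r\le1$, and $\varepsilon=rk^{-1/2}$ if $d\ge4$. In case (B) the biases have no common scale, and we use instead a telescoping sum of the type introduced by Smolyak \cite{Smolyak}.

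\begin{lemma}\label{B.lem}
Let $d\ge4$, $1\le K\le M$ and $Z=\R^d$. There is a list of $O(M)$ vectors $\beta_m\in\R^d$ with the following property. For any $\nu$ and any $\theta_j=(b_j,c_j)$ with $|b_j|=1$, there are biases $\gamma_m$, functions $\Pi_j$ in $\mathcal L={\rm span}\{1,\sigma_{(\beta_m,\gamma_m)}\}$, and maps $G_j$ and $G_j^t$, $t\ge r$, with last coordinate zero, such that
\begin{itemize}
\item[(a)] $\sigma_{\theta_j}(z)-\Pi_j(z)=\tilde z\cdot G_j(z)$, and $G_j^1=G_j$;
\item[(b)] $G_j^t$ has size $O(t)$, and $\tilde z\cdot G^t_j(z)$ is a difference of two units plus an element of $\mathcal L$;
\item[(c)] for $p=1,2$, $t\ge r$ and $z\in Z$,
\begin{equation}\label{tail}
\|G(z)-G^t(z)\|_{p,\nu}^p\lesssim t^pk^{-1}(r/t)^{5/2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Choose $L\ge0$ with $r/2<2^{-L}\le r$. For $0\le l\le L$, let $b_{j,l}$ be a point of $\{b\in2^{-l}\mathbb Z^d:|b|=1\}$ within $2^{-l-1}$ of $b_j$, and put $b_{j,-1}=0$. Since $|b_{j,l}-b_{j,l-1}|\le2^{1-l}$, the pair $(b_{j,l},b_{j,l-1})$ has $O(2^{l(d-1)})$ possible values. Let the list contain $k_l=\lceil k(2^lr)^{-5/2}\rceil$ copies of both members of every possible pair of level $l$. As $d\ge4$, its length is
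$$\lesssim kr^{1-d}\sum_{l=0}^L(2^lr)^{d-7/2}\lesssim M.$$

Fix $l$, and let $J'$ be the set of indices having a given pair. For $1\le i\le k_l$, let $c^{(i)}$ be the least number with $\nu\{j\in J':c_j\le c^{(i)}\}\ge i\nu(J')/k_l$, and put $c^{(0)}=-\infty$. Give the $i$-th copies of both members of the pair the bias $c^{(i)}$. For $j\in J'$, let $c_{j,l}$ be the least $c^{(i)}\ge c_j$. Each open interval $(c^{(i-1)},c^{(i)})$ carries mass at most $\nu(J')/k_l$. So every nondecreasing $F:\R\to[0,1]$ satisfies
\begin{equation}\label{quantile}
\sum_{j\in J'}\nu_j|F(c_j)-F(c_{j,l})|\le\nu(J')/k_l.
\end{equation}

Put $\Gamma_{j,l}(c)=\Gamma((b_{j,l},c),(b_{j,l-1},c))$ and $H_{j,l}=\Gamma_{j,l}(c_j)-\Gamma_{j,l}(c_{j,l})$. For fixed $z$ and $j\in J'$, we have $\Gamma_{j,l}(c)(z)=(b_{j,l}-b_{j,l-1})F(c)$, with one function $F$ as in \eqref{quantile}. Hence
\begin{equation}\label{level}
\|(H_{j,l}(z))_j\|_{p,\nu}\le2^{1-l}k_l^{-1/p},\quad p=1,2.
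\end{equation}
Define
$$\Pi_j(z)=\sigma(c_j)+\sum_{l=0}^L\tilde z\cdot\Gamma_{j,l}(c_{j,l})(z),\qquad G^t_j=\Gamma(\theta_j,(b_{j,L},c_j))+\sum_{0\le l\le L,\ 2^{-l}\le t}H_{j,l},$$
and $G_j=G_j^1$. By \eqref{gamma}, the terms with bias $c_j$ telescope, and the other terms lie in $\mathcal L$. Also $H_{j,l}$ has size $2^{2-l}$. This gives (a) and (b). For (c), sum \eqref{level} over the levels with $2^{-l}>t$. The bounds $2^{1-l}k^{-1/p}(2^lr)^{5/(2p)}$ increase geometrically in $l$, and \eqref{tail} follows.
\end{proof}

For the maps of Lemma \ref{A.lem} and $t>0$, put $G_j^t=G_j$ if $r_j\le t$, and $G_j^t=0$ otherwise. Then $G_j^t$ has size $O(\min(t,M^{-1/d}))$, and $G^1=G$. If $d\ge4$, Lemma \ref{A.lem}(c) gives, for $p=1,2$,
$$\|G(z)-G^t(z)\|_{p,\nu}^p\lesssim t^{p+1-d}/M=t^pk^{-1}(r/t)^{d-1}.$$
So \eqref{tail} holds for these maps too. If $d=2,3$, Lemma \ref{A.lem}(c) and $r_j\le M^{-1/d}$ give $\sum_{G_j(z)\ne0}\nu_jr_j^2\le2M^{-3/d}=2\varepsilon^2$. Hence
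\begin{equation}\label{smalld}
\|G^t(z)\|_{2,\nu}\lesssim\varepsilon\quad\text{and}\quad\|G(z)-G^t(z)\|_{1,\nu}\lesssim\varepsilon^2/t\qquad(d=2,3).
\end{equation}

\begin{lemma}\label{net.lem}
Let $1\le K\le M$, and let $G$ come from Lemma \ref{A.lem} or Lemma \ref{B.lem}.
\begin{itemize}
\item[(i)] If $K=1$, then $\|G(z)\|_{1,\nu}\lesssim M^{-1/(d-1)}$ and $\|G(z)\|_{2,\nu}\lesssim\varepsilon$ for $z\in Z$.
\item[(ii)] Let $i\ge0$ and $t>0$, with $t\ge r$ if $d\ge4$. There is a set $Z_i\subset Z$ of $O(2^iK)$ points such that $\min_{z'\in Z_i}\|G^t(z)-G^t(z')\|_{2,\nu}\lesssim\varepsilon_i$ for $z\in Z$, where
$$\varepsilon_i=\begin{cases}\varepsilon\,2^{-i/(16d)}&\text{if }d\ge4,\\ \varepsilon\min\{1,(2^iK/M)^{-1/(2d)}\}&\text{if }d=2,3.\end{cases}$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $d\ge4$. If $K=1$, then $r=\varepsilon=M^{-1/(d-1)}$, so (i) follows from $|G^r_j|\lesssim r$ and \eqref{tail}. For (ii), put $s=r2^{i/(4d)}$ and apply Lemma \ref{cut.lem} to $G^{\min(s,t)}$ with $n=2^iK$. Let $Z_i$ contain one point of each nonempty set $\Delta$. The oscillations have $\|\cdot\|_{2,\nu}$-norm
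$$\lesssim s(2^iK)^{-1/(2d)}=\varepsilon\,2^{-i/(4d)}.$$
If $s<t$, then \eqref{tail} also gives $\|G^t(z)-G^s(z)\|_{2,\nu}\lesssim\varepsilon(r/s)^{1/4}=\varepsilon_i$. This proves (ii).

Let $d=2,3$. Then $\|G(z)\|_{1,\nu}\le\|G(z)\|_{d-1,\nu}\lesssim M^{-1/(d-1)}$ by Lemma \ref{A.lem}(c). The rest of (i) follows from \eqref{smalld}. So does (ii) when $2^iK\le M$, with $Z_i$ any single point. When $2^iK>M$, apply Lemma \ref{cut.lem} with $n=2^iK$ and size $O(M^{-1/d})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{L2.thm}]
\emph{Step 1. Reductions.} We may assume that $\|f\|_\B=1$. At the price of an arbitrarily small uniform error, we replace $f$ by a finite convex combination of neurons satisfying \eqref{sphere}.

A sum of $M'$ neurons of total cost $T>0$ is a GCNN of any width $M''\ge(1+1/\eta)M'$, with $\|\Th\|_{{\rm P},\infty}\le(1+\eta)T$. Indeed, split the $m$-th neuron into $\lceil(M''-M')\|\pmb\theta_m\|/T\rceil$ equal parts, pad with zero neurons, and multiply the output weights by $M''$. The rates \eqref{rates} change by a bounded factor when $M$ does, and for bounded $M$ the zero network suffices.

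It is therefore enough to take $M\ge\eta^{-d}$ and to approximate $f$ with the stated error by a sum of at most $C(d,\eta)M$ neurons, whose total cost in case (A) is at most $3+O(\eta)$. At the end, $\eta$ is replaced by a small multiple of itself.

We may also assume that $\dim\W=d$. Otherwise, add to $\W$ a direct summand that acts as the zero filter, and use the sum norm. Deleting this component afterwards changes no output and increases no cost. By means of an Auerbach basis, identify $\W$ with $\R^d$ so that $|b|\le\|b\|_\co\le\|b\|_1$. Then
$$(b*\x)(n)=b\cdot z_n,\quad 1\le n\le N,$$
where $z_n=z_n(\x)\in\R^d$ is linear in $\x$.

\emph{Step 2. Normal form.} By the homogeneity of $\sigma$, we can write
\begin{equation}\label{normal}
f(\x)=c_0+\sum_j\rho_j\sum_{n=1}^Na_j(n)\sigma_{\theta_{n,j}}(z_n),\qquad\theta_{n,j}=(b_j,c_j(n)).
\end{equation}
Here $c_0$ is a constant, $\rho$ is a probability vector with positive entries, $|b_j|=1$ and $\|{\bf a}_j\|_*\le1$. Neurons with zero filter go into $c_0$ and leave a term with ${\bf a}_j=0$.

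In case (A) we prepare the neurons before normalizing them. Here $z_n\in[-1,1]^d$ and $|b\cdot z_n|\le\|b\|_\co$. Since $\|\cdot\|_*=\|\cdot\|_1$, each neuron is a convex combination of neurons of no larger cost in which ${\bf a}$ and ${\bf c}$ are supported on one common vertex. A unit with $c<-\|b\|_\co$ vanishes on $\Omega$. A unit with $c>\|b\|_\co$ equals $\sigma(b\cdot z_n+\|b\|_\co)+(c-\|b\|_\co)$, which has the same total cost. So in case (A) we may assume that each pair ${\bf a}_j,{\bf c}_j$ is supported on one vertex, that $|c_j(n)|\le\|b_j\|_\co\le d$, and that
\begin{equation}\label{cost}
|c_0|+\sum_j\rho_j\|{\bf a}_j\|_1w_j\le1,\qquad\text{where } w_j=\|b_j\|_\co+\|{\bf c}_j\|_\infty\ge1.
\end{equation}

Put $\omega_n=1$ in case (A) and $\omega_n=|z_n|$ in case (B). We claim that
\begin{equation}\label{lattice}
\sum_n|a_j(n)|\,\omega_n\lesssim\Lambda,\quad\x\in\Omega.
\end{equation}
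This is clear in case (A). For case (B), let $A$ be a set of vertices and ${\bf y}\in\R^N$. If ${\bf v}$ is very positive on $A$ and very negative elsewhere, then $\sigma({\bf v}+{\bf y})-\sigma({\bf v})=\mathbf 1_A{\bf y}$. Hence $\|\mathbf 1_A{\bf y}\|\le\Lambda\|{\bf y}\|$. Splitting the vertices by the sign of $a(n)y(n)$ gives
$$\sum_n|a(n)y(n)|\le2\Lambda\|{\bf a}\|_*\|{\bf y}\|.$$
Apply this to ${\bf y}=b*\x$ for the $d$ basis vectors $b$, and use \eqref{conorm}. This proves \eqref{lattice}.

\emph{Step 3. The shared neurons.} Let $1\le K\le M$ and $\bar a_n=\sum_j\rho_j|a_j(n)|$. At each vertex with $\bar a_n>0$, define the probability vector $\nu_{n,j}=\rho_j|a_j(n)|/\bar a_n$ on $\{j:a_j(n)\ne0\}$. Apply Lemma \ref{A.lem} in case (A), or Lemma \ref{B.lem} in case (B), to $\nu_n$ and the $\theta_{n,j}$. This gives biases $\gamma_{n,m}$, functions $\Pi_{n,j}$ and maps $G_{n,j}$. The latter two are set to zero when $a_j(n)=0$.

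The list $(\beta_m)$ is the same at every vertex. So for each $m$, any sum $\sum_ns_n\sigma(\beta_m\cdot z_n+\gamma_{n,m})$ is a \emph{single} neuron. Consequently,
$$g_0(\x)=c_0+\sum_{j,n}\rho_ja_j(n)\Pi_{n,j}(z_n)$$
is a sum of $O(M)$ neurons, and
\begin{equation}\label{residual}
f(\x)-g_0(\x)=\sum_j\rho_j\sum_na_j(n)\,\tilde z_n\cdot G_{n,j}(z_n).
\end{equation}
Note that $|\tilde z_n\cdot v|\lesssim\omega_n|v|$ whenever $v$ is a linear combination of values of the maps $G^t_{n,j}$. In case (B), this holds because the last coordinate of $v$ is zero.

\emph{Step 4. Sparsifying the residual.} Take $K=\lceil M/N\rceil$. Suppose that $N\le M$. At each vertex $n$, take the set of $O(K)$ points given by Lemma \ref{net.lem}(ii) with $t=1$ and $i=0$. Let $z_n'$ be the first of these points that minimizes $\|G_n(z_n)-G_n(z_n')\|_{2,\nu_n}$, and put
$$D_{n,j}(\x)=G_{n,j}(z_n)-G_{n,j}(z_n').$$
Let $E$ be spanned by the constant vector and the $d+1$ coordinates of the families $(a_j(n)G_{n,j}(z'))_j$, for all vertices $n$ and all points $z'$ of the set at $n$. If instead $N>M$, put $D_{n,j}(\x)=G_{n,j}(z_n)$ and let $E$ consist of the constants. In case (A), add the vector $(\|{\bf a}_j\|_1w_j)_j$ to $E$. In all cases $\dim E\lesssim M$, and $\|D_n(\x)\|_{2,\nu_n}\lesssim\varepsilon$ by Lemma \ref{net.lem}.

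The functions $e_j(\x)=\sum_na_j(n)\,\tilde z_n\cdot D_{n,j}(\x)$ are bounded and Borel. By the Cauchy--Schwarz inequality and \eqref{lattice},
$$\sum_j\rho_je_j(\x)^2\lesssim\Lambda\sum_{j,n}\rho_j|a_j(n)|\,\omega_n|D_{n,j}(\x)|^2\lesssim\Lambda\varepsilon^2\sum_n\bar a_n\omega_n\lesssim\Lambda^2\varepsilon^2.$$
Apply Lemma \ref{round.lem}(i) to $\rho$ and $e_j\in L^2(\mu)$, with $M$ in place of $K$. We obtain $\hat\rho$ with $O(M)$ nonzero entries. The function
$$g=g_0+\sum_j\hat\rho_j\sum_na_j(n)(\sigma_{\theta_{n,j}}-\Pi_{n,j})(z_n)$$
is a sum of $O(M)$ neurons. By \eqref{residual} and $\hat\rho-\rho\perp E$, we have $f-g=\sum_j(\rho_j-\hat\rho_j)e_j$. Since $M/K\le\min(M,N)$,
$$\|f-g\|_{L^2(\mu)}\lesssim\Lambda\varepsilon M^{-1/2}\le\Lambda R_2.$$

\emph{Step 5. The cost in case {\rm(A)}.} First count each unit at each vertex as a separate neuron. By Lemma \ref{A.lem}(a) and $r_j\le M^{-1/d}\le\eta$, the units in $\Pi_{n,j}$ satisfy
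$$\|\beta_m\|_\co+|\gamma_{n,m}|\le(1+O(\eta))w_j.$$
So $g_0$ costs at most $1+O(\eta)$, by \eqref{cost}. The sum in \eqref{cost} is unchanged when $\rho$ is replaced by $\hat\rho$. Hence $g-g_0$ costs at most $2+O(\eta)$.

Now fix $m$ and group the vertices according to $\lfloor|\gamma_{n,m}|/\eta\rfloor$. There are at most $1+d/\eta$ groups. Merge the units with filter $\beta_m$ in each group into one neuron, whose weights and biases vanish outside the group. Since $\|\beta_m\|_\co\ge1$, this multiplies the cost by at most $1+\eta$. We obtain $O(M/\eta)$ neurons of total cost at most $3+O(\eta)$, as Step 1 requires.
\end{proof}

\subsection{Proof of Theorem \ref{sup.thm}}\label{sup.pf}

For the uniform norm we sparsify at each vertex separately. The combination of chaining with discrepancy follows Matou\v sek \cite{Mat95,Mat96} and Siegel \cite{Siegel}.

\begin{lemma}\label{chain.lem}
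Let $K$ and $G$ be as in Lemma \ref{net.lem}, and let $s\in\{-1,1\}^J$ and $w\in\R^J$. There are $t>0$, with $t\ge r$ if $d\ge4$, and a probability vector $\hat\nu$ with $O(K)$ nonzero entries and $\hat\nu-\nu\perp w$, such that
$$\sup_{z\in Z}\Big|\sum_js_j\big(\nu_jG_j(z)-\hat\nu_jG^t_j(z)\big)\Big|\lesssim\frac{\varepsilon}{\sqrt K}\times\begin{cases}1&\text{if }d\ge4,\\ \ln(2M/K)&\text{if }d=2,3.\end{cases}$$
\end{lemma}

\begin{proof}
We choose $t$ at the end. Let $I\ge0$ be the least integer with $2^IK\ge K^d$, so that $I+1\lesssim\ln(2K)$. Take $Z_0,\dots,Z_I$ from Lemma \ref{net.lem}(ii). By Lemma \ref{cut.lem} for $G^t$, the set $Z$ is a union of $O(2^IK)$ nonempty sets $\Delta$ with
$$\|o^\Delta\|_\infty\lesssim t,\qquad\|o^\Delta\|_{1,\nu}\lesssim t/K,\qquad\|o^\Delta\|_{2,\nu}\lesssim t/\sqrt K.$$
Let $Z_{I+1}$ contain one point from each $\Delta$. For $0\le i\le I$, link each $z\in Z_{i+1}$ to a point $z'\in Z_i$ that minimizes $\|G^t(z)-G^t(z')\|_{2,\nu}$. Let $\delta_i\lesssim\varepsilon_i$ be the largest of these distances.

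We apply Lemma \ref{round.lem}(ii). Let $E$ be spanned by the constant vector, by $w$, and by the coordinates of $(s_jG_j^t(z))_j$ for $z\in Z_0$. For each link at level $i$, use the coordinates of $(s_j(G_j^t(z)-G_j^t(z')))_j$ with $\lambda=i+1$. Use also the vectors $o^\Delta$ with $\lambda=I+1$. Then $\dim E\lesssim K$ and $\sum e^{-\lambda}\lesssim K\sum_i(2/e)^i\lesssim K$, so $\hat\nu$ has $O(K)$ nonzero entries.

Consider $\sum_js_j(\nu_j-\hat\nu_j)G_j^t(z)$ for $z\in\Delta$. Moving $z$ to the chosen point of $\Delta$ changes this sum by at most $\langle o^\Delta,\nu+\hat\nu\rangle\lesssim t(I+1)/K$. Following a link at level $i$ changes it by $O\big(\delta_i\sqrt{(i+1)/K}+t(i+1)/K\big)$. On $Z_0$ it vanishes. Hence the supremum in the lemma is
\begin{equation}\label{threeterms}
\lesssim\frac1{\sqrt K}\sum_{i=0}^I\delta_i\sqrt{i+1}+\frac{t\ln^2(2K)}K+\sup_{z\in Z}\|G(z)-G^t(z)\|_{1,\nu}.
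\end{equation}

Let $d\ge4$, and take $t=r(K/k)^{1/3}$. The first term of \eqref{threeterms} is $O(\varepsilon/\sqrt K)$, since $\varepsilon_i$ decays geometrically. The second equals $\varepsilon K^{-1/2}(K/k)^{-1/6}\ln^2(2K)$, which is also $O(\varepsilon/\sqrt K)$. By \eqref{tail}, the third is $\lesssim rk^{-1}(r/t)^{3/2}=\varepsilon/\sqrt K$.

Let $d=2,3$. We can take $Z_i=Z_0$ whenever $2^iK\le M$. Then $\delta_i=0$ for $2^{i+1}K\le M$, and the first term is $\lesssim\varepsilon K^{-1/2}\sqrt{\ln(2M/K)}$. If $K\le M^{3/4}$, take $t=\varepsilon\sqrt K/\ln(2M)$. By \eqref{smalld}, the other two terms are
$$\lesssim\varepsilon K^{-1/2}\ln(2M)\lesssim\varepsilon K^{-1/2}\ln(2M/K).$$
If $K>M^{3/4}$, take $t=M^{-1/d}$. The third term then vanishes. The second is $O(\varepsilon/\sqrt K)$, because $M^{1/(2d)}\ln^2(2M)\lesssim M^{3/8}\le\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sup.thm}]
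We use Steps 1--3 of the proof of Theorem \ref{L2.thm}.

(i) Take $K=1$. By \eqref{residual}, Lemma \ref{net.lem}(i) and \eqref{lattice},
$$|f(\x)-g_0(\x)|\lesssim\sum_n\bar a_n\omega_n\|G_n(z_n)\|_{1,\nu_n}\lesssim\Lambda M^{-1/(d-1)}.$$
In case (A), Step 5 writes $g_0$ as a sum of $O(M/\eta)$ neurons of total cost at most $1+O(\eta)$.

(ii) By (i), we may assume that $R_\infty<M^{-1/(d-1)}$. Then $N\le M$ and $R_\infty=N^{1/2+\kappa}M^{-\alpha}$. Take $K=\lceil M/N\rceil$. At each vertex, apply Lemma \ref{chain.lem} with the signs $s_{n,j}$ of $a_j(n)$. Take $w$ from \eqref{cost} in case (A), and $w=0$ in case (B). Put
$$g=g_0+\sum_n\bar a_n\sum_j\hat\nu_{n,j}s_{n,j}\,\tilde z_n\cdot G^t_{n,j}(z_n).$$
Apart from the shared units and a constant, this uses $O(K)$ units at each vertex. So $g$ is a sum of $O(M+NK)=O(M)$ neurons. For $d\ge4$, \eqref{residual}, Lemma \ref{chain.lem} and \eqref{lattice} give
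$$|f(\x)-g(\x)|\lesssim\varepsilon K^{-1/2}\sum_n\bar a_n\omega_n\lesssim\Lambda N^{1/2+\kappa}M^{-\alpha}.$$
For $d=2,3$ there is the extra factor $\ln(2M/K)\le\ln(2N)$.

In case (A), each $\tilde z\cdot G^t_{n,j}(z)$ is either zero or $\sigma_{\theta_{n,j}}(z)-\Pi_{n,j}(z)$. Moreover,
$$\sum_{n,j}\bar a_n\hat\nu_{n,j}w_j=\sum_j\rho_j\|{\bf a}_j\|_1w_j\le1.$$
So Step 5 again bounds the total cost by $3+O(\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{lower.thm}}\label{lower.pf}

We first restrict the network to signals made of independent blocks. Write a filter as $\sum_{i=0}^{d-1}b(i)T_i({\bf S}/2)$, with $T_i$ the Chebyshev polynomials. Extend $\x$ to $\mathbb Z$ so that it is odd about $0$ and about $N+1$. Then
$$(b*\x)(n)=b\cdot z_n(\x),\qquad z_n(\x)=\Big(\frac{x(n+i)+x(n-i)}2\Big)_{0\le i<d},$$
and $\|b\|_\co=\|b\|_1$.

Let $1\le P\le N/(4d)$ and $n_p=(4p-2)d$ for $1\le p\le P$. Given $z^1,\dots,z^P\in[-1,1]^d$, define $\x\in\Omega$ by $x(n_p\pm i)=z^p(i)$ for $0\le i<d$, and by zero at the other vertices. For these signals,
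$$(b*\x)(n_p+i)=(A_ib)\cdot z^p,\quad|i|\le2d-2,$$
and $b*\x$ vanishes elsewhere. The matrices $A_i$ do not depend on $p$, $A_0$ is the identity, and $\|A_ib\|_1\le\|b\|_1$.

Write $z=(y,z')\in\R\times\R^{d-1}$. For $\xi=(u,v)\in\R^{d-1}\times\R$, put
$$\phi_\xi(z)=\sigma(y-u\cdot z'-v),$$
and call $u$ the \emph{slope} of $\xi$. If $\beta(0)=0$, the unit $\sigma(\beta\cdot z+c)$ does not depend on $y$. Otherwise it equals $|\beta(0)|\phi_\xi$ plus an affine function, and the slope of $\xi$ is determined by $\beta$. So on the above signals, a GCNN $g$ with $M$ neurons and $\|\Th\|_{{\rm P},1}\le Q$ equals $\sum_pg_p(z^p)$, where
\begin{equation}\label{blocks}
g_p=\int\phi_\xi\,m_p(d\xi)+(\text{a function affine in }y),\qquad\sum_p\|m_p\|\le Q.
\end{equation}
Here the $m_p$ are finitely supported signed measures and $\|m_p\|$ is the total variation. The vectors $A_ib_m$ give \emph{one list of at most $4dM$ slopes, common to all blocks, and each $m_p$ consists of at most one atom for each entry of this list}.

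Our test functions are nearly orthogonal ridge functions, a device used for ordinary networks in \cite{Makovoz,SiegelXu}.

\begin{proof}[Proof of Theorem \ref{lower.thm}]
In this proof the constants may also depend on $\epsilon$, and the letters $k$ and $r$ no longer refer to \eqref{parameters}.

\emph{Step 1. The function and the measure.} We choose integers $q,k,k'$ and put $P=q^{d-1}$. If $d\ge3$, let
$$q=\big\lfloor\min(N/(4d),M)^{1/(d-1)}\big\rfloor,\qquad k=k'=\big\lceil(8dM/P)^{1/d}\big\rceil.$$
If $d=2$, let
$$q=\big\lfloor\min(N/8,\sqrt M)\big\rfloor,\qquad k=\big\lceil4\sqrt M/q\big\rceil,\qquad k'=qk.$$
Put $H=Pk^{d-1}k'$ and $h=1/(4dqk)$. In both cases $P\le N/(4d)$, $k\le k'\le qk$ and $8dM\le H\lesssim M$. Moreover,
\begin{equation}\label{choice}
h(k'H)^{-1/2}\asymp R_2\quad\text{and}\quad\sqrt P\,R_2\asymp R_\infty.
\end{equation}
Indeed, for $d\ge3$ we have $P\asymp\min(M,N)$, and the first quantity is $\asymp P^{-1/(d-1)}(M/P)^{-3/(2d)}M^{-1/2}$. For $d=2$ we have $P\asymp\min(N,\sqrt M)$, and it is $\asymp M^{-5/4}$.

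Split the grid $h\{0,\dots,qk-1\}^{d-1}$ into $P$ cubical subgrids $U_p$ of $k^{d-1}$ points each. Let $X_p=U_p\times h\{0,\dots,k'-1\}$, so that $\sum_p\#X_p=H$. Define
$$f_p=\frac1{2H}\sum_{\xi\in X_p}\phi_\xi,\qquad f(\x)=\sum_pf_p(z_{n_p}(\x)).$$
Each $\phi_\xi(z_{n_p}(\x))$ is a neuron of cost $1+\|u\|_1+|v|\le2$, so $\|f\|_\B\le1$. Fix $u_p\in U_p$ and let
$$\Sigma_p=\{(y,z'):|z'|\le1,\ |y-u_p\cdot z'|\le(d+1)k'h\}\subset[-1,1]^d.$$
Let $\mu$ be the law of the signal whose blocks $z^p$ are independent and uniform on $\Sigma_p$.

\emph{Step 2. Test functions.} Fix an integer $s\ge d+1$ with $3/(2s)\le\epsilon$. Let $\varphi$ be the $s$-th derivative of a function in $C_c^\infty(-1,1)$, with $\varphi(0)=1$. Let $\chi\in C_c^\infty((-1,1)^{d-1})$ have integral one. For $0<r\le h$, put
$$\psi_\xi(z)=r^{-2}\varphi''\Big(\frac{y-u\cdot z'-v}r\Big)\chi(z').$$
This function is orthogonal to the functions that are affine in $y$. For $\xi\in X_p$ it is supported in $\Sigma_p$. If $\xi'-\xi=r(\bar u,\bar v)$, then integration in $y$ gives
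$$\int\psi_\xi\phi_{\xi'}=\int\chi(z')\varphi(\bar u\cdot z'+\bar v)\,dz',\qquad\int\psi_\xi\psi_{\xi'}=r^{-3}\int\chi(z')^2\varphi_1(\bar u\cdot z'+\bar v)\,dz'.$$
Here $\varphi_1$ is the autocorrelation of $\varphi''$, which is again an $s$-th derivative of a smooth function with compact support. Both integrals vanish unless $|\bar v|\le2+d|\bar u|$. Integrating by parts $s$ times in the variable where $\bar u$ is largest, we get
\begin{equation}\label{decay}
\int\psi_\xi\phi_\xi=1,\qquad\Big|\int\psi_\xi\phi_{\xi'}\Big|+r^3\Big|\int\psi_\xi\psi_{\xi'}\Big|\lesssim\Big(1+\frac{|\xi-\xi'|}r\Big)^{-s}.
\end{equation}
For any $\xi'$, the sum of the right-hand side over the $\xi\in h\mathbb Z^d$ with $|\xi-\xi'|\ge h/2$ is $O((r/h)^s)$.

\emph{Step 3. The network misses half of the grid.} Let $g$ be a GCNN as in \eqref{blocks}. Say that $\xi\in X_p$ is \emph{hit} if $m_p$ has an atom at distance less than $h/2$ from $\xi$. An entry of the list of slopes is at distance less than $h/2$ from at most one grid slope. That grid slope determines $p$, and the corresponding atom of $m_p$ hits at most one point. So at most $4dM\le H/2$ points are hit in all.

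Let $\Psi_p$ be the sum of the $\psi_\xi$ over the points of $X_p$ that are not hit. By \eqref{blocks} and \eqref{decay},
$$\sum_p\int\Psi_p(f_p-g_p)\ge\frac14-C(1+Q)(r/h)^s\quad\text{and}\quad\int\Psi_p^2\lesssim r^{-3}H/P.$$
Take $r=c'h(1+Q)^{-1/s}$, with $c'\le1$ so small that the first sum is at least $1/8$.

Let $S_p$ be the standard deviation of $f_p-g_p$ under the uniform measure on $\Sigma_p$. We have $\int\Psi_p=0$, and $\Sigma_p$ has volume $O(k'h)$. So the Cauchy--Schwarz inequality gives $1\lesssim(r^{-3}k'hH/P)^{1/2}\sum_pS_p$. By \eqref{choice},
$$\sum_pS_p\gtrsim(1+Q)^{-\epsilon}\sqrt P\,R_2.$$
Since the blocks are independent,
$$\|f-g\|_{L^2(\mu)}\ge\Big(\sum_pS_p^2\Big)^{1/2}\ge P^{-1/2}\sum_pS_p.$$
The oscillation of $f-g$ on the support of $\mu$ is the sum of the oscillations of the $f_p-g_p$ on $\Sigma_p$, which are at least $2S_p$. Hence $\|f-g\|_{C(\Omega)}\ge\sum_pS_p$. Together with \eqref{choice}, these estimates prove the theorem.
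\end{proof}

\subsection{Proof of Theorem \ref{three.thm}}\label{three.pf}

Here the constants depend on $d$ and $Q$. The upper bound follows from \cite[Theorem 4.1]{CS}, which gives $E_2(1)\le M^{-1/2}$, and from Theorem \ref{sup.thm}(i). For the lower bound, choose $0<\eta\le1/2$ such that
\begin{equation}\label{gap}
\frac{3-2\eta}{1+\eta}-(1+2\eta)Q>0.
\end{equation}
Put $q=\lceil(4dM/\eta)^{1/(d-1)}\rceil$, $P=q^{d-1}$, $h=\eta/(dq)$ and $r=\eta h$. Then $P\asymp M$ and $r\asymp M^{-1/(d-1)}$. Choose $C_1$ so that $C_1M\ge4dP$ for all $M$, and use the $P$ blocks of Section \ref{lower.pf}.

Let $u_1,\dots,u_P$ be the points of $h\{0,\dots,q-1\}^{d-1}$, and define
$$f_p=\frac{\phi_{(u_p,0)}}{(1+\eta)P},\qquad f(\x)=\sum_pf_p(z_{n_p}(\x)).$$
Since $\|u_p\|_1\le\eta$, we have $\|f\|_\B\le1$.

Let $(\tau,z')$ be uniform on $\{-1,0,1\}\times[-1,1]^{d-1}$. For $0<t\le1/2$, define the averaged second difference
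$$L_{p,t}F=\frac3t\,\E\big[(3\tau^2-2)\,F(u_p\cdot z'+t\tau,\,z')\big].$$
It uses only points of $[-1,1]^d$, and it vanishes on functions that are affine in $y$. For $\xi=(u,v)$,
$$L_{p,t}\phi_\xi=\E\,\sigma\Big(1-\frac{|(u-u_p)\cdot z'+v|}t\Big).$$
Therefore
\begin{equation}\label{order}
0\le L_{p,r}\phi_\xi\le L_{p,1/2}\phi_\xi\le1.
\end{equation}
If $|u-u_p|\ge h/2$, then $(u-u_p)\cdot z'$ has a density bounded by $1/h$, and so $L_{p,r}\phi_\xi\le r/h=\eta$.

Let $g$ be a GCNN as in \eqref{blocks}. Put $s_p=-1$ if some slope in its list is at distance less than $h/2$ from $u_p$, and $s_p=1$ otherwise. At most $4dM\le\eta P$ signs are negative. Let $L_p=2L_{p,r}+s_pL_{p,1/2}$. If $s_p=-1$, then $|L_p\phi_\xi|\le1$ for all $\xi$, by \eqref{order}. If $s_p=1$, then $|L_p\phi_\xi|\le1+2\eta$ for all atoms $\xi$ of $m_p$. Thus
$$\sum_pL_pg_p\le(1+2\eta)Q,\qquad\sum_pL_pf_p=\frac{\sum_p(2+s_p)}{(1+\eta)P}\ge\frac{3-2\eta}{1+\eta}.$$
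By \eqref{gap}, $\sum_pL_p(f_p-g_p)\gtrsim1$.

Let $\mu_1$ be the law of the signal with blocks $z^p=(u_p\cdot z'+r\tau,z')$, where one pair $(\tau,z')$ is used for all $p$. Then
$$\Big|\sum_pL_{p,r}(f_p-g_p)\Big|=\frac3r\,\big|\E[(3\tau^2-2)(f-g)]\big|\lesssim r^{-1}\|f-g\|_{L^2(\mu_1)}.$$
Let $\mu_2$ be the law of the signal with blocks $z^p=(u_p\cdot z_p'+\tau_p/2,z_p')$, where the $(\tau_p,z_p')$ are independent copies of $(\tau,z')$. The variables $3\tau_p^2-2$ have mean zero, and each is independent of the other blocks. Hence
$$\Big|\sum_ps_pL_{p,1/2}(f_p-g_p)\Big|=6\,\Big|\E\Big[(f-g)\sum_ps_p(3\tau_p^2-2)\Big]\Big|\lesssim\sqrt P\,\|f-g\|_{L^2(\mu_2)}.$$
The measure $\mu=(\mu_1+\mu_2)/2$ does not depend on $g$, and we have shown that
$$1\lesssim(r^{-1}+\sqrt P)\,\|f-g\|_{L^2(\mu)}.$$
Since $r\asymp M^{-1/(d-1)}$ and $P\asymp M$, this is the required lower bound. \qed

\section{Conclusion and discussions}\label{conclusion.sec}

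We have determined how the worst-case error of shallow GCNNs on the graph Barron space depends jointly on the number of neurons and the order of the graph. The exponents are set by the dimension $d$ of the filter space, and the error stops growing with $N$ once $N$ is of the order of $M$. The upper bounds use only that ${\bf b}*\x$ is bilinear and satisfies \eqref{conorm}. They therefore hold for any $d$-dimensional space of spatial filters, including the usual convolutions on a grid with $d$ taps.

Our constants depend on $d$, and our bounds make no use of sparsity of the signals. The estimates of \cite{CS} thus remain of interest when $d$ is large or the signals are very sparse.

Four questions are left open. We have not bounded the path norm in case (B). For $d=2,3$, a factor $\ln(2N)$ separates the uniform upper and lower bounds outside the ranges in Corollary \ref{exact.cor}. The lower bounds do not cover networks with unrestricted path norm. Finally, we do not know the order of $E_2(Q)$ at the threshold $Q=3$.

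\end{document}
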